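# Secure Rate-Distortion-Perception over Gaussian Broadcast Channels: How the Key Rate Depends on the Noise Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure rate-distortion-perception (RDP) coding, the reconstruction must have the distribution of the source and be nearly independent of an eavesdropper's observation. We ask how the required key rate depends on the correlation between the noises of the decoder and the eavesdropper, a parameter that has no effect on secrecy capacity. We consider a Gaussian source, squared error, and a Gaussian broadcast channel with nonsingular noise covariance, used once per source symbol at power $P$.

The region of key rates and distortions is determined in closed form when the eavesdropper's noise variance is at most the decoder's and the noise covariance lies in $[-P,0]$. This includes independent noises. The region is also determined when the decoder's output is a physically degraded version of the eavesdropper's. For every channel in the model, the least key rate that attains the Shannon limit on distortion equals the mutual information between the two channel outputs under a full-power Gaussian input. A nontrivial distortion is achievable at zero key rate if and only if the secrecy capacity is positive or the noises are negatively correlated. For a weaker eavesdropper with independent noise, the key rate is determined within $0.136$ bit. The main converse lets the eavesdropper run the decoder and bounds the result by a Hermite expansion.

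## I. Introduction

RDP coding asks for a reconstruction that is close to the source and is also distributed like it [2]. Common randomness helps to meet the second requirement, and its trade-off with the communication rate is known for noiseless links [3], [4]. Åhlgren and Günlü [1] added the requirement that the *reconstruction* be secret from an eavesdropper. The common randomness then also serves as a key.

For a noiseless link, [1] gives the exact region. For a broadcast channel (BC) with possibly correlated noises, it gives an inner bound based on separate source and channel coding, and it settles the case of unlimited key. The April 2026 version also stated an exact region for more-capable BCs, which the revised version no longer claims. We know of no earlier exact region for a noisy BC with limited key under this criterion.

The inner bound of [1], like the secrecy capacity [5], depends only on the two marginal channels. That is natural when the secret is a message, which is chosen before the channel acts. A reconstruction is produced afterwards and may contain the decoder's channel noise. This leads to our question: *how does the key rate depend on the correlation between the two noises?* For a Gaussian source and channel, we find that the correlation can decide whether a key is needed at all, even against an eavesdropper with the better channel.

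The closest earlier results are as follows. Qu et al. [6] showed that, with a realism constraint and no eavesdropper, uncoded and hybrid codes can outperform separation. Cervia, Bassi, and Skoglund [7] protect the source and the reconstruction jointly, and their converse for more-capable BCs assumes lossless reconstruction. Reconstruction privacy over noiseless links is studied in [8], and source equivocation under per-letter perception constraints in [9]. Noise correlation is known to matter in key agreement with public discussion [10], which our model does not allow.

Our code combines known ingredients: uncoded Gaussian transmission [11], key-dependent orthogonal transforms [12], [13], and soft covering [14]. The keyless scheme is an instance of a perfectly private release in the sense of [15]. The converses are the main new part. They use a second copy of the decoder's observation, an idea that also appears in converses for the relay channel [16].

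### A. Main Contributions

Let the decoder's noise have variance $1$, let the eavesdropper's have variance $\nu$, and let their covariance be $\theta$, with $\theta^2<\nu$.

- For $\nu\le1$ and $-P\le\theta\le0$, we find the exact region (Theorem 1). Below the key rate needed for the Shannon limit, the optimal code leaves part of the power unused.
- We show that a nontrivial distortion is achievable at zero key rate exactly when $\nu>1$ or $\theta<0$ (Corollary 1).
- For all $\nu$ and $\theta$, we find the least key rate that attains the Shannon limit. For $\theta=\nu<1$, we find the whole region (Theorem 2).
- For $\nu>1$ and $\theta=0$, we find the key rate within $0.136$ bit at every feasible distortion (Theorem 3).

### B. Paper Outline

Section II defines the model. Section III treats a stronger eavesdropper, Section IV the Shannon limit, and Section V a weaker eavesdropper. Section VI gives examples. The appendices prove an elementary lemma and the inner bound.

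### C. Notation

Logarithms are to base 2, $[x]^+=\max\{x,0\}$, and $H_b$ is the binary entropy function. The Euclidean norm is $|\cdot|$. For random vectors of length $n$, we write $\langle U,V\rangle=\frac1n\mathbb E[U^{\mathsf T}V]$ and $\|U\|^2=\langle U,U\rangle$. Relative entropy is $\mathsf D$, Rényi divergence of order $1+s$ is $\mathsf D_{1+s}$, and TV is total variation. In the converse proofs we omit the superscript $n$.

## II. System Model and Definitions

The source is $X^n\sim Q_X^n$ with $Q_X=\mathcal N(0,1)$. The encoder and decoder share a key $C$ that is uniform on a finite set $\mathcal C$ and independent of $X^n$. The encoder maps $(X^n,C)$ to $\widetilde X^n$. The decoder and the eavesdropper receive, respectively,

$$
\widetilde Y_i=\widetilde X_i+N_{1,i},\qquad \widetilde Z_i=\widetilde X_i+N_{2,i},\qquad
(N_{1,i},N_{2,i})\sim\mathcal N\!\left(0,\begin{bmatrix}1&\theta\\ \theta&\nu\end{bmatrix}\right).
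$$

The noise pairs are i.i.d. and independent of $(X^n,C,\widetilde X^n)$. We assume $\theta^2<\nu$ and $P>0$ throughout. The decoder maps $(\widetilde Y^n,C)$ to $Y^n$. Both maps may use private randomness.

**Definition 1.** A pair $(R_0,D)$ with $R_0\ge0$ is *achievable* if, for every $\epsilon>0$, there are $n$ and a code with $\log|\mathcal C|\le n(R_0+\epsilon)$ such that

$$
\begin{aligned}
&\|\widetilde X^n\|^2\le P+\epsilon &&\text{(power)}\\
&\|P_{Y^n}-Q_X^n\|_{\rm TV}\le\epsilon &&\text{(realism)}\\
&\|X^n-Y^n\|^2\le D+\epsilon &&\text{(distortion)}\\
&I(Y^n;\widetilde Z^n)\le\epsilon &&\text{(strong secrecy).}
\end{aligned}
$$

The least $R_0$ for which $(R_0,D)$ is achievable is denoted by $R_0^*(D)$. ◊

This is the BC model of [1] with Gaussian alphabets and a power constraint. As in [1], the eavesdropper may learn about $X^n$.

**Lemma 1.**

(i) If $\|P_{Y^n}-Q_X^n\|_{\rm TV}\le\epsilon$, then the decoder can post-process $Y^n$ so that its law is exactly $Q_X^n$. The leakage does not increase, and the distortion increases by at most $7\sqrt\epsilon$.

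(ii) If $Y^n\sim Q_X^n$, then every random variable $S$ satisfies $\|\mathbb E[Y^n|S]\|^2\le1-2^{-2I(Y^n;S)/n}$.

The proof is in Appendix A. By part (i), all results below also hold with perfect realism.

We use the abbreviations

$$
\rho=1-\frac D2,\qquad q=\frac P{P+1},\qquad D_{\min}=2-2\sqrt q .
$$

By Lemma 1(i), every achievable pair has codes with $Y\sim Q_X^n$ and

$$
\langle X,Y\rangle\ge\rho-o(1),\qquad \|\widetilde X\|^2\le P+o(1),\qquad I(Y;\widetilde Z,C)\le n\big(R_0+o(1)\big), \tag{1}
$$

where $o(1)\to0$ as $\epsilon\to0$. The last inequality uses $I(Y;\widetilde Z,C)\le I(Y;\widetilde Z)+\log|\mathcal C|$. All our Gaussian converses start from (1), so they also hold under weak secrecy.

The capacity bound and Lemma 1(ii) give $\langle X,Y\rangle\le\|\mathbb E[X|\widetilde Y,C]\|\le\sqrt q+o(1)$. Hence no $D<D_{\min}$ is achievable, and we call $D_{\min}$ the *Shannon limit*. An output independent of everything else achieves $(0,2)$. We therefore take $D\in[D_{\min},2]$ from now on, and call $D<2$ *nontrivial*.

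For $A\sim\mathcal N(0,p)$ independent of $(N_1,N_2)$, let $B_1=A+N_1$ and $B_2=A+N_2$, and define

$$
L(p)=I(B_1;B_2)=\frac12\log\frac{(p+1)(p+\nu)}{p(1+\nu-2\theta)+\nu-\theta^2},\qquad
C_s(p)=\frac12\left[\log\frac{1+p}{1+p/\nu}\right]^+ .
$$

The second quantity is the secrecy capacity at power $p$. Table I lists the results.

*Table I. Overview of the main results.*

| Channel | Distortions | Result for $R_0^*(D)$ |
|---|---|---|
| $\nu\le1$, $-P\le\theta\le0$ | all | exact (Theorem 1) |
| any | $D_{\min}$ | exact (Theorem 2) |
| $\theta=\nu<1$ | all | exact (Theorem 2) |
| $\nu>1$, $\theta=0$ | all | within $0.136$ bit (Theorem 3) |

## III. Secure RDP with a Stronger Eavesdropper

We begin with an inner bound that holds for all channels in the model. It supplies the achievability parts of all three theorems.

**Proposition 1.** Let $0<p\le P$. Let $X\sim\mathcal N(0,1)$ and $A\sim\mathcal N(0,p)$ have any joint law independent of $(N_1,N_2)$. Let $G$ be the output of any channel with input $B_1$ such that $G\sim\mathcal N(0,1)$. Then the pair

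$$
R_0=\big[I(G;B_2)+C_s(p)-C_s(P)\big]^+,\qquad D=2-2\,\mathbb E[XG]
$$

is achievable.

The proof is in Appendix B. The code applies a key-dependent rotation before transmission and undoes it after reception. When $\nu>1$, the spare power $P-p$ carries additional key. The *linear choice*

$$
A=\sqrt p\,X,\qquad G=B_1/\sqrt{p+1} \tag{2}
$$

gives $\mathbb E[XG]^2=p/(p+1)$ and $I(G;B_2)=L(p)$.

For $\nu\le1$, let $\theta_-=\min\{\theta,0\}$, and for $c\in[0,1]$ define

$$
g(c)=\frac{c+\theta_-(1-c)}{\sqrt{c+\nu(1-c)}},\qquad \Lambda(c)=-\frac12\log\Big(1-\big([g(c)]^+\big)^2\Big).
$$

The derivative of $g$ has the sign of $2\nu(1-\theta_-)-\theta_-(1-\nu)+c(1-\theta_-)(1-\nu)$, which is positive. Thus $g$ is increasing and $\Lambda$ is nondecreasing.

**Theorem 1.** If $\nu\le1$ and $-P\le\theta\le0$, then for all $D\in[D_{\min},2]$,

$$
R_0^*(D)=\Lambda(\rho^2)=-\frac12\log\left(1-\frac{\big([\rho^2+\theta(1-\rho^2)]^+\big)^2}{\rho^2+\nu(1-\rho^2)}\right).
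$$

For independent noises of equal variance, this reads $R_0^*(D)=-\frac12\log(1-\rho^4)$.

To compare with [1, Theorem 2], consider its single-letter conditions for our source and channel, with any $\nu$ and $\theta$. They require a Markov chain $X-W_1-Y$ with $I(W_1;X)\le\frac12\log(1+P)$ and $I(W_1;Y)\le R_0+C_s(P)$. By the Cauchy–Schwarz inequality and Lemma 1(ii), they imply

$$
\rho^2\le q\big(1-2^{-2(R_0+C_s(P))}\big). \tag{3}
$$

For $\nu\le1$ and $\theta=0$, the correlation allowed by (3) is of order $R_0^{1/2}$ at small key rates. The optimum in Theorem 1 is of order $R_0^{1/4}$.

The converse of Theorem 1 follows from a finite-blocklength bound.

**Proposition 2.** Let $\nu\le1$. Every code with $Y\sim Q_X^n$ satisfies

$$
I(Y;\widetilde Z,C)\ge n\,\Lambda\big(\langle X,Y\rangle^2\big).
$$

This holds for any input power and any number $m$ of channel uses.

*Proof.* We use Mehler's formula [17, Ch. 11]. Let $F$ be square integrable under the standard Gaussian measure on $\mathbb R^m$, and let $F_j$ be its component of Hermite degree $j$. If $W,W'$ are jointly Gaussian standard vectors with cross-covariance $tI$, where $|t|\le1$, then

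$$
\mathbb E[F(W)F(W')]=\sum_{j\ge0}t^j\,\mathbb E[F_j(W)^2].
$$

Let $f(\widetilde Y,C)=\mathbb E[Y|\widetilde Y,C]$. For each value of $(\widetilde X,C)$, apply the formula to the $n$ coordinates of $w\mapsto f(\widetilde X+w,C)$. Then average over the coordinates and over $(\widetilde X,C)$. This gives numbers $c_j\ge0$ such that, whenever $(W,W')$ as above is independent of $(\widetilde X,C)$,

$$
\big\langle f(\widetilde X+W,C),\,f(\widetilde X+W',C)\big\rangle=\psi(t)\triangleq\sum_{j\ge0}c_jt^j. \tag{4}
$$

In particular, $\sum_jc_j=\|f(\widetilde Y,C)\|^2\le1$ and $c_0=\|\mathbb E[Y|\widetilde X,C]\|^2$. The Markov chain $X-(\widetilde X,C)-Y$ gives

$$
\langle X,Y\rangle^2=\big\langle X,\mathbb E[Y|\widetilde X,C]\big\rangle^2\le c_0. \tag{5}
$$

Now give the key to the eavesdropper. She adds noise to her observation until it has the law of the decoder's, applies $f$, and averages over the added noise. That is, with $W$ an independent standard Gaussian vector, she computes

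$$
H=\mathbb E\big[f(\widetilde Z+\sqrt{1-\nu}\,W,\,C)\,\big|\,\widetilde Z,C\big].
$$

The vector $N_2+\sqrt{1-\nu}\,W$ is standard Gaussian and has cross-covariance $\theta I$ with $N_1$. Two such vectors, formed from the same $N_2$ and independent copies of $W$, have cross-covariance $\nu I$. Since $Y$ is independent of $\widetilde Z$ given $(\widetilde Y,C)$, (4) yields

$$
\langle Y,H\rangle=\langle f(\widetilde Y,C),H\rangle=\psi(\theta),\qquad \|H\|^2=\psi(\nu). \tag{6}
$$

With $\tau=\|\mathbb E[Y|\widetilde Z,C]\|$, we obtain

$$
c_0+\theta_-(1-c_0)\overset{(a)}\le\psi(\theta)\overset{(b)}\le\tau\sqrt{\psi(\nu)}\overset{(c)}\le\tau\sqrt{c_0+\nu(1-c_0)} .
$$

Step (a) uses $\theta^j\ge\theta_-$ for $j\ge1$, which holds because $|\theta|<1$, together with $\sum_{j\ge1}c_j\le1-c_0$. Step (b) is the Cauchy–Schwarz inequality applied to (6), since $H$ is a function of $(\widetilde Z,C)$. Step (c) uses $\nu^j\le\nu$ for $j\ge1$.

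Thus $g(c_0)\le\tau$. By (5) and monotonicity, $g(\langle X,Y\rangle^2)\le\tau$. Lemma 1(ii) gives $\tau^2\le1-2^{-2I(Y;\widetilde Z,C)/n}$, which completes the proof. ∎

For $\theta\le0$, steps (a) and (c) are both equalities for a linear decoder. This is why the bound is tight.

*Proof of Theorem 1.* *Achievability:* Let $D<2$ and $p=\rho^2/(1-\rho^2)$, so that $0<p\le P$. Since $\nu\le1$, we have $C_s\equiv0$.

If $p\ge-\theta$, use (2) with this $p$. The correlation coefficient of $B_1$ and $B_2$ is $(p+\theta)/\sqrt{(p+1)(p+\nu)}=g(\rho^2)\ge0$, so $L(p)=\Lambda(\rho^2)$. If $p<-\theta$, use (2) with power $-\theta\le P$. The key rate is then $L(-\theta)=0$ and the distortion is below $D$.

*Converse:* Apply Proposition 2 to the codes in (1) and let $\epsilon\to0$. ∎

**Remark 1.** Proposition 2 involves neither power nor bandwidth. For the channels and distortions in Theorem 1, more of either resource therefore saves no key.

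**Corollary 1.** There is a $D<2$ with $R_0^*(D)=0$ if and only if $\nu>1$ or $\theta<0$. If $\nu\le1$ and $-P\le\theta\le0$, the least distortion at zero key rate is

$$
2-2\sqrt{\frac{|\theta|}{1+|\theta|}} .
$$

*Proof.* The formula follows from Theorem 1. If $\nu\le1$ and $\theta\ge0$, then $\Lambda(\rho^2)>0$ for all $\rho>0$, so Proposition 2 excludes zero key rate.

If $\theta<0$, send $\sqrt{|\theta|}\,X_i$ and output $\widetilde Y_i/\sqrt{1+|\theta|}$ on a fraction $\min\{1,P/|\theta|\}$ of the positions. On these positions, $\widetilde Y_i$ and $\widetilde Z_i$ are uncorrelated and hence independent. On the others, send zero and output fresh Gaussian samples. The leakage is exactly zero and the distortion is below $2$.

If $\nu>1$, use Proposition 1 with $p=P/2$, $A=\sqrt p\,X$, and $G=(B_1+\sigma W)/\sqrt{p+1+\sigma^2}$, where $W$ is an independent standard Gaussian. For large $\sigma$, we have $I(G;B_2)\le C_s(P)-C_s(p)$, while $\mathbb E[XG]>0$. ∎

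For $\nu\le1$ and $\theta<0$, no secret message can be sent at a positive rate. The decoder can nevertheless produce an output that is correlated with the source and perfectly secret.

## IV. The Key Rate at the Shannon Limit

Condition (3) excludes $D=D_{\min}$ at every finite key rate. The next result shows that a finite rate suffices and identifies the least one.

**Theorem 2.** For all $\nu$ and $\theta$ with $\theta^2<\nu$,

$$
R_0^*(D_{\min})=L(P).
$$

If $\theta=\nu<1$, so that $\widetilde Y$ is $\widetilde Z$ plus independent noise, then for all $D\in[D_{\min},2]$,

$$
R_0^*(D)=-\frac12\log\Big(1-\frac{P+\nu}{P}\,\rho^2\Big).
$$

The threshold $L(P)$ measures what the eavesdropper knows about the decoder's *observation*. If her observation approaches the channel input ($\theta=0$, $\nu\to0$), the threshold tends to $\frac12\log(1+P)$. If it approaches the decoder's observation ($\nu=1$, $\theta\to1$), the threshold diverges.

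Both converses follow from one outer bound.

**Proposition 3.** Let $\lambda=\theta^2/\nu\in[0,1)$. Every achievable pair with $D\le2$ satisfies

$$
\rho^2\le\frac{P}{P+\lambda}\left(1-\frac{1-\lambda}{P+1}\,2^{2(L(P)-R_0)}\right). \tag{7}
$$

*Proof.* Take the codes in (1). Write $N_1=(\theta/\nu)N_2+N_3$, where $N_3$ has variance $1-\lambda$ and is independent of $(X,C,\widetilde X,N_2)$. Define

$$
V=\widetilde X+(\theta/\nu)N_2,\qquad S=(\widetilde X,\widetilde Z,C),\qquad F=\mathbb E[Y|X,S].
$$

Then $V$ is a function of $S$, and $\widetilde Y=V+N_3$. Hence $F$ is a function of $(V,C)$ alone, and $F=\mathbb E[Y|S]$. We have

$$
\langle X,Y\rangle^2=\big\langle\mathbb E[X|V,C],F\big\rangle^2\overset{(a)}\le\Big(\frac P{P+\lambda}+o(1)\Big)\|F\|^2. \tag{8}
$$

For $\lambda>0$, the channel from $\widetilde X$ to $V$ has Gaussian noise of variance $\lambda$, so $I(X;V,C)\le\frac n2\log(1+P/\lambda+o(1))$. Step (a) then follows from the Cauchy–Schwarz inequality and Lemma 1(ii). For $\lambda=0$, the Cauchy–Schwarz inequality alone suffices.

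Next,

$$
\begin{aligned}
I(Y;S)-I(Y;\widetilde Z,C)&=I(Y;\widetilde X|\widetilde Z,C)\overset{(b)}\le I(\widetilde Y;\widetilde X|\widetilde Z,C)\\
&=h(\widetilde Y|\widetilde Z,C)-h(N_3)\\
&\overset{(c)}\le\frac n2\log\frac{(P+1)2^{-2L(P)}+o(1)}{1-\lambda}.
\end{aligned}
$$

Step (b) is data processing. Step (c) is the Gaussian entropy bound for $\widetilde Y-\beta\widetilde Z$ with $\beta=(P+\theta)/(P+\nu)$. Its mean square increases with $\|\widetilde X\|^2$ and equals $(P+1)2^{-2L(P)}$ at power $P$.

Lemma 1(ii) and (1) now give

$$
\|F\|^2\le1-\frac{1-\lambda}{P+1}\,2^{2(L(P)-R_0)}+o(1).
$$

Substituting this into (8) proves (7). ∎

*Proof of Theorem 2.* *Achievability:* The choice (2) with $p=P$ achieves $(L(P),D_{\min})$. For $\theta=\nu<1$ and $\rho>0$, take $A=\sqrt P\,X$ and $G=(B_1+\sigma W)/\sqrt{P+1+\sigma^2}$, with $\sigma$ chosen so that $P/(P+1+\sigma^2)=\rho^2$. The squared correlation coefficient of $G$ and $B_2$ is $(P+\nu)/(P+1+\sigma^2)=\rho^2(P+\nu)/P$, which gives the stated rate.

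*Converse:* At $\rho^2=P/(P+1)$, inequality (7) reduces to $2^{2(L(P)-R_0)}\le1$. For $\theta=\nu<1$, we have $\lambda=\nu$ and $2^{2L(P)}=(P+1)/(1-\nu)$. Then (7) becomes $\rho^2\le\frac P{P+\nu}(1-2^{-2R_0})$. ∎

## V. Secure RDP with a Weaker Eavesdropper

When $\nu>1$, the channel can also deliver key. We treat independent noises.

**Theorem 3.** Let $\nu>1$, $\theta=0$, and $D\in[D_{\min},2]$. Define

$$
\Gamma(x)=\Big[-\frac12\log\big((1-\rho^2)(1+x)\big)-C_s(P)\Big]^+ .
$$

Then

$$
\Gamma\big(\min\{\rho^2,\,q/\nu\}\big)\le R_0^*(D)\le\Gamma(\rho^2/\nu).
$$

The bounds coincide at $D_{\min}$ and differ by at most $\frac12\log\frac{1+\sqrt2}2<0.136$ bit.

In contrast, the key rate required by (3) exceeds $R_0^*(D)$ by an unbounded amount as $D\downarrow D_{\min}$.

*Proof.* *Achievability:* For $\theta=0$, $\nu>1$, and $c=p/(p+1)$, direct calculation gives

$$
L(p)+C_s(p)=-\frac12\log\big((1-c)(1+c/\nu)\big). \tag{9}
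$$

The choice (2) with $c=\rho^2$ therefore achieves $\Gamma(\rho^2/\nu)$.

*Converse:* Inequality (7) with $\lambda=0$, combined with (9) at $p=P$, gives $R_0\ge\Gamma(q/\nu)$.

For the other bound, write $N_2=N'+N''$, where $N'$ and $N''$ are independent Gaussian vectors with variances $1$ and $\nu-1$, independent of $(X,C,\widetilde X,N_1,Y)$. Let $Z'=\widetilde X+N'$. For the codes in (1),

$$
\begin{aligned}
-\frac n2\log\big(1-\langle X,Y\rangle^4\big)&\overset{(a)}\le I(Y;Z',C)\le I(Y;\widetilde Z,C)+I(Y;Z'|\widetilde Z,C)\\
&\overset{(b)}\le I(Y;\widetilde Z,C)+h(Z'|\widetilde Z,C)-h(N'|N_2)\\
&\overset{(c)}\le n\big(R_0+C_s(P)+o(1)\big).
\end{aligned}
$$

Step (a) is Proposition 2 for the BC with outputs $(\widetilde Y,Z')$. Step (b) uses the Markov chain $Y-(\widetilde X,C)-(Z',\widetilde Z)$. Step (c) uses $\operatorname{Var}(N_i'|N_{2,i})=(\nu-1)/\nu$ and

$$
\Big\|Z'-\frac{P+1}{P+\nu}\,\widetilde Z\Big\|^2\le\frac{(P+1)(\nu-1)}{P+\nu}+o(1).
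$$

Since $1-\rho^4=(1-\rho^2)(1+\rho^2)$, we get $R_0\ge\Gamma(\rho^2)$.

*Gap:* Let $x=\min\{\rho^2,1/\nu\}$. Then $\min\{\rho^2,q/\nu\}\le x$ and $\rho^2/\nu\ge x^2$. The gap is thus at most $\frac12\log\frac{1+x}{1+x^2}$, and the fraction has maximum $(1+\sqrt2)/2$. At $D_{\min}$, both arguments of $\Gamma$ equal $q/\nu$. ∎

## VI. Examples

### A. Channels with the Same Marginals

Let $P=3$ and $\nu=1$, so that $D_{\min}\approx0.268$. The channels in Table II have identical marginals and zero secrecy capacity.

*Table II. Key rates in bits per source symbol.*

| | $D=1$ | $D=0.5$ | $D=D_{\min}$ |
|---|---|---|---|
| Required by (3), any $\theta$ | 0.292 | 1.000 | $\infty$ |
| Optimal, $\theta=0$ | 0.047 | 0.274 | 0.596 |
| Optimal, $\theta=-1/3$ | 0 | 0.138 | 0.424 |
| Optimal, $\theta=-0.8$ | 0 | 0.033 | 0.260 |

### B. Nonlinear Maps under Positive Correlation

The optimality of linear maps in Theorem 1 does not extend to all $\theta>0$. Let $\nu\le1$, $\theta>0$, and $P(\nu-2\theta)>\theta^2$. The last condition says that $\alpha=\operatorname{Var}(B_1|B_2)>1$ at $p=P$.

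For any jointly Gaussian choice in Proposition 1, the squared correlation coefficient of $G$ and $B_2$ is at least

$$
\mathbb E[XG]^2\,\frac{(p+\theta)^2}{p(p+\nu)}\ge\mathbb E[XG]^2\,\frac{4\theta}{P+\nu}.
$$

Such choices therefore need a key rate of order at least $\rho^2$.

Instead, let $A\sim\mathcal N(0,P)$. Draw random signs $\xi_1$ from $A$ and $\xi_2$ from $B_1$, with $\mathbb E[\xi_1|A]=\sin\omega A$ and $\mathbb E[\xi_2|B_1]=\sin\omega B_1$. Set $X=\xi_1|W_1|$ and $G=\xi_2|W_2|$ with independent standard Gaussians $W_1,W_2$. Both $X$ and $G$ are standard Gaussian, and

$$
\mathbb E[XG]=\frac1\pi e^{-\omega^2/2}\big(1-e^{-2\omega^2P}\big),\qquad
I(G;B_2)\le\mathbb E\big[\mathbb E[\xi_2|B_2]^2\big]\le e^{-\alpha\omega^2}.
$$

The bound on $I(G;B_2)$ uses $1-H_b(\frac{1+x}2)\le x^2$. Letting $\omega\to\infty$ shows that $R_0^*(D)=O(\rho^{2\alpha})=o(\rho^2)$ as $\rho\to0$.

### C. A Binary Example

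Noise correlation also matters for the finite alphabets of [1]. Take a uniform binary source, Hamming distortion, and two binary symmetric channels with crossover probability $1/4$.

If the two error events are mutually exclusive, then $\widetilde Y\oplus\widetilde Z$ is uniform. Under uncoded transmission, the two outputs are independent, so $(R_0,D)=(0,1/4)$ is achievable.

If the errors are independent, write bits as $\pm1$ and let $Y'$ be the result of running the decoder on $(\widetilde Z,C)$. As in (5),

$$
\langle Y,Y'\rangle=\|\mathbb E[Y|\widetilde X,C]\|^2\ge\langle X,Y\rangle^2 .
$$

At $D=1/4$, the sequences $Y$ and $Y'$ therefore differ on average in at most a fraction $3/8+o(1)$ of the positions. Fano's inequality, realism, and $I(Y;Y')\le I(Y;\widetilde Z)+\log|\mathcal C|$ give $R_0\ge1-H_b(3/8)>0.045$.

Both BCs are more capable in the sense of [1], and they have the same marginals. No formula that involves only the marginal channels can thus describe the region for that class.

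## VII. Conclusion

When the secret is the reconstruction, the key rate depends on the joint law of the two noises. For a Gaussian source over a Gaussian BC, we found the exact region for two families with an eavesdropper at least as strong as the decoder. For all nonsingular noise covariances, we found the key rate at the Shannon limit and the condition for operation at zero key rate.

The full region remains open for $\nu>1$, where the gap for independent noises is below $0.136$ bit. For $\nu\le1$, it remains open when $\theta<-P$ and when $0<\theta\ne\nu$. Section VI-B shows that jointly Gaussian choices in our inner bound cannot settle the last case in general.

## Appendix A: Proof of Lemma 1

(i) Using a kernel that acts on $Y^n$ alone, draw $\hat Y^n\sim Q_X^n$ from a maximal coupling, so that $\Pr[\hat Y^n\ne Y^n]\le\epsilon$. By data processing, the leakage does not increase. The variable $\frac1n|X^n-\hat Y^n|^2$ is at most $\frac2n(|X^n|^2+|\hat Y^n|^2)$, whose $L^2$ norm is at most $4\sqrt3<7$. By the Cauchy–Schwarz inequality, its expectation on the event $\hat Y^n\ne Y^n$ is at most $7\sqrt\epsilon$.

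(ii) We have $h(Y^n|S)\le\frac n2\log\big(2\pi e\|Y^n-\mathbb E[Y^n|S]\|^2\big)$, and the squared norm equals $1-\|\mathbb E[Y^n|S]\|^2$. ∎

## Appendix B: Proof of Proposition 1

Let $I_0=I(G;B_2)$. The set of achievable pairs is closed, so we may assume $R_0>[I_0+C_s(p)-C_s(P)]^+$. Put $K_0=\lceil2^{nR_0}\rceil$.

*Codebook.* If $\nu>1$ and $p<P$, define

$$
I_1=\frac12\log\frac{P+1}{p+1},\qquad I_2=\frac12\log\frac{P+\nu}{p+\nu}.
$$

Then $I_1-I_2=C_s(P)-C_s(p)>0$, so we can choose $R_1\in(I_2,I_1)$ with $R_0+R_1>I_0+I_2$. Put $P_1=P$, and draw $K_1=\lceil2^{nR_1}\rceil$ independent codewords $v_j\sim\mathcal N(0,(P-p)I)$.

In all other cases, $C_s(P)=C_s(p)$ and $R_0>I_0$. We then put $P_1=p$, $K_1=1$, $v_1=0$, and $I_2=R_1=0$.

In both cases, also draw independent Haar-distributed $n\times n$ orthogonal matrices $O_{k,j}$ for $1\le k\le K_0$ and $1\le j\le K_1$.

*Encoder.* The encoder privately draws $M$ uniformly from $\{1,\dots,K_1\}$. It passes $O_{C,M}X^n$ symbol by symbol through $P_{A|X}$ to obtain $A^n$, and sends $v_M+A^n$. The rotated source is i.i.d. Gaussian and independent of $(C,M)$ and the codebook. Hence

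$$
\widetilde Y^n=v_M+B_1^n,\qquad \widetilde Z^n=v_M+B_2^n,
$$

where $(B_1^n,B_2^n)$ is i.i.d. and independent of $(C,M)$ and the codebook.

*Decoder.* The decoder forms the maximum-likelihood estimate $\hat M$. If $K_1>1$, it sees a Gaussian channel with noise variance $p+1$ at a rate $R_1<I_1$. The ensemble average of $P_e=\Pr[\hat M\ne M]$ is therefore exponentially small [18, Ch. 7].

The decoder passes $\widetilde Y^n-v_{\hat M}$ symbol by symbol through $P_{G|B_1}$ and normalizes the result to a unit vector $\hat U$. It draws an independent $\chi$ with the law of $|X^n|$ and an independent $W^n\sim Q_X^n$, and computes

$$
Y_1=\chi\,O_{C,\hat M}^{\mathsf T}\hat U,\qquad Y^n=\sqrt{1-1/n}\;Y_1+W^n/\sqrt n .
$$

The fresh radius $\chi$ removes the dependence between the length of the output and $\widetilde Z^n$.

Let $G^n$ be the output of $P_{G|B_1}$ on $B_1^n$. Put $U=G^n/|G^n|$ and $Y_0=\chi\,O_{C,M}^{\mathsf T}U$. We couple these variables so that $Y_1=Y_0$ when $\hat M=M$.

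*Distortion.* For every codebook,

$$
\|X^n-Y_0\|\le\|O_{C,M}X^n-G^n\|+\|G^n-\chi U\|\le\sqrt{2-2\,\mathbb E[XG]}+\sqrt{2/n},
$$

since $\mathbb E(|G^n|-\chi)^2=2\operatorname{Var}\chi\le2$ by the Gaussian Poincaré inequality. Also, $\|Y_1-Y_0\|^2\le4P_e$ and $\|Y^n-Y_1\|^2\le4/n$.

*Soft covering.* Let $\pi_n$ be the uniform law on the unit sphere, which is the law of $U$. Let $w(u|b)$ be the density of $U$ given $B_2^n=b$ with respect to $\pi_n$. Let $\mu=\mathcal N(0,(P_1+\nu)I)$, and let $\ell(z|v)$ be the density of $\mathcal N(v,(p+\nu)I)$ with respect to $\mu$.

For a fixed codebook, the pair $(O_{C,M}^{\mathsf T}U,\widetilde Z^n)$ has the following density with respect to $\pi_n\times\mu$:

$$
\Delta(u,z)=\frac1{K_0K_1}\sum_{k,j}T_{k,j},\qquad T_{k,j}=w(O_{k,j}u\,|\,z-v_j)\,\ell(z|v_j).
$$

Condition on $(v_1,O_{1,1})$. Then $T_{k,1}$ has mean $\ell(z|v_1)$ for $k\ne1$, and $T_{k,j}$ has mean $1$ for $j\ne1$. By symmetry and Jensen's inequality,

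$$
\mathbb E\int\Delta\ln\Delta\;d(\pi_n\times\mu)\le\mathbb E\ln\Big(\frac{w\ell}{K_0K_1}+\frac{\ell}{K_1}+\frac{K_1-1}{K_1}\Big), \tag{10}
$$

where on the right $w=w(U|B_2^n)$ and $\ell=\ell(v_1+B_2^n|v_1)$.

For $0<s\le1$, we have $\ln(1+x+y)\le(x^s+y^s)/s$. Hence (10) is at most

$$
\frac1s\Big(2^{-sn(R_0+R_1)}\sqrt{\mathbb E[w^{2s}]\,\mathbb E[\ell^{2s}]}+2^{-snR_1}\sqrt{\mathbb E[\ell^{2s}]}\Big). \tag{11}
$$

When $K_1=1$, we have $\ell\equiv1$, and the second term in (11) can be omitted.

Rényi divergence is additive on products and satisfies data processing. If it is finite at some order above $1$, it tends to relative entropy as the order decreases to $1$ [19]. The first two properties give

$$
\mathbb E[w^{2s}]\le2^{2sn\,\mathsf D_{1+2s}(P_{GB_2}\|P_GP_{B_2})},\qquad
\mathbb E[\ell^{2s}]=2^{2sn\,\mathsf D_{1+2s}(P_{V,V+B_2}\|P_VP_{V+B_2})},
$$

where $V\sim\mathcal N(0,P_1-p)$ is independent of $B_2$. The second divergence is finite for small $s$. So is the first, by data processing from the nonsingular Gaussian pair $(B_1,B_2)$. As $s\downarrow0$, the first tends to $I_0$ and the second to $I_2$. By the choice of rates, (11) is exponentially small for a sufficiently small fixed $s$.

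Scaling a sample of $\pi_n$ by $\chi$ gives $Q_X^n$. Pinsker's inequality therefore shows that

$$
\delta=\|P_{Y_0\widetilde Z^n}-Q_X^n\times\mu\|_{\rm TV}+P_e
$$

has an exponentially small ensemble average. The input power $p+\frac1{nK_1}\sum_j|v_j|^2$ tends to $P_1\le P$ in probability. By Markov's inequality, for large $n$ we can fix a codebook that meets the power constraint and has exponentially small $\delta$.

*Realism and strong secrecy.* For this codebook, $\|P_{Y_1\widetilde Z^n}-Q_X^n\times P_{\widetilde Z^n}\|_{\rm TV}\le2\delta$. A maximal coupling given $\widetilde Z^n$ yields $Y_*\sim Q_X^n$, independent of $\widetilde Z^n$, with $\Pr[Y_*\ne Y_1]\le2\delta$. Both $|Y_1|$ and $|Y_*|$ have the law of $\chi$, so the estimate in Appendix A gives $\mathbb E|Y_1-Y_*|^2\le7n\sqrt{2\delta}$.

The decoder's last step maps $Q_X^n$ to itself. By joint convexity of relative entropy and the formula for two Gaussians with covariance $I/n$,

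$$
\begin{aligned}
I(Y^n;\widetilde Z^n)+\mathsf D(P_{Y^n}\|Q_X^n)&=\mathsf D\big(P_{Y^n\widetilde Z^n}\,\|\,Q_X^n\times P_{\widetilde Z^n}\big)\\
&\le\frac{n\log e}2\,\mathbb E|Y_1-Y_*|^2\longrightarrow0 .
\end{aligned}
$$

This proves strong secrecy and, by Pinsker's inequality, realism. ∎

## References

[1] G. Åhlgren and O. Günlü, "Secure rate-distortion-perception: A randomized distributed function computation approach for realism," arXiv:2604.20245, April 2026, and revised version.

[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[3] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, 2015.

[4] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147.

[5] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

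[6] X. Qu, R. Li, J. Chen, L. Yu, and X. Wang, "Channel-aware optimal transport: A theoretical framework for generative communication," arXiv:2412.19025.

[7] G. Cervia, G. Bassi, and M. Skoglund, "Secure strong coordination," arXiv:2009.01572.

[8] K. Kittichokechai, T. J. Oechtering, and M. Skoglund, "Lossy source coding with reconstruction privacy," arXiv:1402.4308.

[9] D. Kozlov, M. Mirmohseni, and R. Tafazolli, "Secure joint source-channel coding of multimodal semantic sources," arXiv:2605.14334.

[10] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[11] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[12] A. D. Wyner, "An analog scrambling scheme which does not expand bandwidth, Part I: Discrete time," *IEEE Trans. Inf. Theory*, 1979.

[13] L. Yu, H. Li, and W. Li, "Joint source-channel secrecy using uncoded schemes: Towards secure source broadcast," arXiv:1607.07040.

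[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[15] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.

[16] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[19] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.
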